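\documentclass[envcountsect]{llncs}
\usepackage{tikz}
\usepackage{latexsym,amssymb}
\usepackage{a4wide}

\title{Characterizing Successful Formulas: a Short Proof for the Simple Single Term Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
A formula of Public Announcement Logic (PAL) is successful if announcing it truthfully never makes it false. Consider a contingent propositional formula preceded by knowledge and possibility operators of pairwise distinct agents. Saraf and Sourabh showed that, in $S5$, such a formula is successful iff no possibility operator lies in the scope of a knowledge operator. This paper proves their theorem with one induction and one three-world model, which is the smallest size possible. The same two arguments give sufficient conditions for success and for failure when agents are repeated.
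\end{abstract}

\section{Introduction}
Public Announcement Logic, introduced by Plaza \cite{plaza}, models the announcement of a formula by deleting the worlds where it is false. A textbook treatment is given in \cite{DEL}. The deletion may falsify the very formula that was announced, as happens with the Moore sentence $p\land\neg K_ap$. Formulas to which this never happens are called successful.

The problem of recognizing successful formulas by their syntax was studied by van Ditmarsch and Kooi \cite{secret}, and solved for one agent by Holliday and Icard \cite{holliday}. Later work places success in the wider settings of iterated announcements \cite{lies} and of announcements viewed as operators on models \cite{yamada}. For several agents, Saraf and Sourabh \cite{SS} considered strings of knowledge operators $K_i$ and their duals $L_i$ applied to a propositional formula $\alpha$. Their main result concerns strings in which no agent is repeated: for contingent $\alpha$, such a formula is successful iff no $L$ operator is in the scope of a $K$ operator.

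Our purpose is to give a simpler proof of this result. The proof in \cite{SS}, the only one we know of, is elementary but treats four classes of formulas separately. It uses a preservation theorem for one class, chains of worlds for two others, and a four-world counter-model for the last. We need no division into classes and no outside theorem. For success, a single induction shows that deleting worlds is harmless as long as the witnesses for the $L$ operators are kept. This also proves super-success, which is stated in \cite{SS} without proof. For failure, we arrange that only one world survives the announcement. All epistemic operators are then vacuous, so it is enough that $\alpha$ is false there.

Section 2 fixes the notation and says what we take from previous work. Section 3 proves the theorem and then applies its two arguments to formulas with repeated agents, correcting one example of \cite{SS}. Section 4 shows that three worlds are needed and gives a further example. Section 5 concludes with what is left undecided.

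\section{Preliminaries and Previous Work}
Fix a set $I$ of agents. A model is a triple $M=(W,(R_i)_{i\in I},V)$, where each $R_i$ is an equivalence relation on the set $W$ of worlds and $V$ is a valuation. Validity always refers to these $S5$ models. Propositional formulas are evaluated as usual, and
\begin{center}
\begin{tabular}{lcl}
$M,w\models K_i\phi$ & \ iff \ & $M,v\models\phi$ for every $v$ with $wR_iv$,\\
$M,w\models L_i\phi$ & \ iff \ & $M,v\models\phi$ for some $v$ with $wR_iv$.
\end{tabular}
\end{center}
A world $v$ as in the second clause is a \emph{witness} for $L_i\phi$ at $w$. A sub-model $N\subseteq M$ is obtained by restricting the relations and the valuation to a subset of $W$. Announcing $\phi$ produces the sub-model $M|_\phi$ on the worlds where $\phi$ is true in $M$.

\begin{definition}[\textbf{Successful and super-successful formulas}]
A formula $\phi$ is successful if $M,w\models\phi$ always implies $M|_\phi,w\models\phi$. It is super-successful \cite{holliday} if $M,w\models\phi$ always implies $N,w\models\phi$ for every $N$ with $M|_\phi\subseteq N\subseteq M$.
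\end{definition}

Our proofs are self-contained, but they reuse earlier ideas. The $K$ step of Lemma \ref{witness} is the standard argument that universal formulas are preserved under sub-models \cite{ANB,secret}. The use of reflexivity to keep witnesses comes from \cite{SS}, as does the device of giving the irrelevant agents only reflexive arrows. Our counter-model is that of \cite[Fig.~2]{SS} with its actual world removed and the formula evaluated at the neighbouring world.

\section{Characterization Results for $\mathcal{L}_\mathrm{sterm}$}
We follow the terminology of \cite{SS}.

\begin{definition}[\textbf{Single term formulas}]
The class $\mathcal{L}_\mathrm{sterm}$ of single term formulas consists of the formulas $E_1\ldots E_n\alpha$, where $n\geq0$, $\alpha$ is propositional, and each $E_k$ is $K_i$ or $L_i$ for some agent $i$. Such a formula is simple if no agent occurs twice, and compound otherwise. Its suffixes are $\alpha$ and the formulas $E_k\ldots E_n\alpha$.
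\end{definition}

If $\alpha$ is a tautology or a contradiction, then $E_1\ldots E_n\alpha$ is valid or unsatisfiable respectively, and so it is super-successful. In the remaining case we call $\alpha$ \emph{contingent}.

\begin{lemma}\label{witness}
Let $\phi$ be a single term formula and $N\subseteq M$. Suppose that for each suffix $L_i\psi$ of $\phi$ and each $w\in N$, all witnesses in $M$ for $L_i\psi$ at $w$ belong to $N$. Then $M,w\models\phi$ implies $N,w\models\phi$ for every $w\in N$.
\end{lemma}
\begin{proof}
We prove the conclusion for every suffix, by induction on its length. It holds for $\alpha$ because the valuation is unchanged. If $M,w\models K_i\psi$, every $R_i$-successor of $w$ in $N$ satisfies $\psi$ in $M$, hence in $N$. If $M,w\models L_i\psi$, a witness belongs to $N$ and satisfies $\psi$ in $M$, hence in $N$. \qed
\end{proof}

\subsection{Simple single term formulas}
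The following theorem comprises Propositions 3.1--3.3 of \cite{SS} and the remark on super-success that follows them.

\begin{theorem}\label{main}
Let $\phi=E_1\ldots E_n\alpha$ be a simple single term formula with $\alpha$ contingent. The following are equivalent.
\begin{enumerate}
\item No $L$ operator of $\phi$ is in the scope of a $K$ operator.
\item $\phi$ is super-successful.
\item $\phi$ is successful.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1\Rightarrow2)$ If $L_i\psi$ is a suffix of $\phi$, then $\phi$ is $\psi$ preceded by $L$ operators only, so $\psi\rightarrow\phi$ is valid by reflexivity. Thus all witnesses lie in $M|_\phi$, and Lemma \ref{witness} applies to every $N$ with $M|_\phi\subseteq N\subseteq M$.

$(2\Rightarrow3)$ Take $N=M|_\phi$.

$(3\Rightarrow1)$ Suppose $L_b$ is in the scope of $K_a$. Since $\phi$ is simple, $a\neq b$ and no other operator belongs to $a$ or $b$. Let $M$ have worlds $w_1,w_2,w_3$, with $\alpha$ true at $w_2$ only, which is possible because $\alpha$ is contingent. Let $R_b$ have the classes $\{w_1,w_2\},\{w_3\}$, let $R_a$ have the classes $\{w_1\},\{w_2,w_3\}$, and let all other relations be the identity (Figure \ref{three}).

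An operator whose relation is the identity changes no truth value, so in $M$ the formula $\phi$ agrees with $K_aL_b\alpha$. Now $L_b\alpha$ holds exactly at $w_1$ and $w_2$, so $\phi$ holds exactly at $w_1$. In the one-world model $M|_\phi$ every relation is the identity, so $\phi$ agrees with $\alpha$, which is false at $w_1$. Hence $\phi$ is unsuccessful. \qed
\end{proof}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[world/.style={circle,draw,inner sep=1.5pt}]
\draw[rounded corners] (-0.7,-0.9) rectangle (3.9,0.7);
\node[world,label=below:{$\neg\alpha$}] (x) at (0,0) {$w_1$};
\node[world,label=below:{$\alpha$}] (y) at (1.6,0) {$w_2$};
\node[world,label=below:{$\neg\alpha$}] (z) at (3.2,0) {$w_3$};
\draw (x) -- node[above] {$R_b$} (y);
\draw (y) -- node[above] {$R_a$} (z);
\draw[rounded corners] (5.3,-0.9) rectangle (6.7,0.7);
\node[world,label=below:{$\neg\alpha$}] at (6,0) {$w_1$};
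\end{tikzpicture}
\end{center}
\caption{The models $M$ and $M|_\phi$, with reflexive arrows omitted}\label{three}
\end{figure}

\begin{corollary}
A disjunction of successful simple single term formulas is successful.
\end{corollary}
\begin{proof}
If the disjunction $\delta$ holds at $w$, so does one of its disjuncts $\phi$. This disjunct is super-successful and $M|_\phi\subseteq M|_\delta\subseteq M$, so $M|_\delta,w\models\phi$. \qed
\end{proof}

\subsection{Compound single term formulas}
The rest of the paper is not needed for Theorem \ref{main}. We first record what its two arguments give when agents may be repeated.

\begin{proposition}\label{pos}
Let $\phi$ be a single term formula whose outermost operator belongs to agent $c$. Suppose that for each suffix $L_i\psi$ of $\phi$, either $\psi\rightarrow\phi$ is valid or $i=c$. Then $\phi$ is successful.
\end{proposition}
\begin{proof}
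Let $M,w\models\phi$ and let $v$ be a witness for $L_i\psi$ at $w$. If $\psi\rightarrow\phi$ is valid, then $M,v\models\phi$. If $i=c$, then $v$ and $w$ have the same $R_c$-successors, so again $M,v\models\phi$. Hence Lemma \ref{witness} applies with $N=M|_\phi$. \qed
\end{proof}

\begin{example}\label{ex}
The proposition covers all strings of $K$ operators, all strings of $L$ operators, and $L_1K_2K_3L_1\alpha$. It also covers $K_1L_2K_1\alpha$, because $K_1\alpha$ implies $K_1K_1\alpha$ and hence $K_1L_2K_1\alpha$. This gives Propositions 3.4, 3.5 and 3.7 of \cite{SS}.

It shows as well that $K_1K_2L_1\alpha$ is successful, contrary to \cite[Proposition 3.6]{SS}. The model offered there is not a counter-model. After the announcement it consists of two $R_1$-related worlds, one of which satisfies $\alpha$, so $L_1\alpha$ and $K_1K_2L_1\alpha$ still hold at both.
\end{example}

\begin{proposition}\label{neg}
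Let $\phi=E_1\ldots E_n\alpha$ with $\alpha$ contingent, and let $a\neq b$ be agents. If erasing the operators of all other agents leaves $(K_aL_b)^k\alpha$ for some $k\geq1$, then $\phi$ is unsuccessful.
\end{proposition}
\begin{proof}
In the model $M$ of Figure \ref{three}, $\phi$ agrees with $(K_aL_b)^k\alpha$. The formula $K_aL_b\alpha$ holds exactly at $w_1$. Whenever $\psi$ holds exactly at $w_1$, the formula $L_b\psi$ holds exactly at $w_1$ and $w_2$, so $K_aL_b\psi$ again holds exactly at $w_1$. Thus only $w_1$ survives the announcement, after which $\phi$ agrees with $\alpha$ and is false. \qed
\end{proof}

\section{Other results}
The counter-model of Theorem \ref{main} cannot be made smaller.

\begin{proposition}
If $\phi=E_1\ldots E_n\alpha$ is a single term formula and $M$ has at most two worlds, then $M,w\models\phi$ implies $M|_\phi,w\models\phi$.
\end{proposition}
\begin{proof}
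We may assume that some world is deleted, so $M$ has two worlds and $\phi$ holds only at $w$. Each relation is the identity or is universal. An operator with a universal relation yields a formula with the same truth value at both worlds, and further operators preserve this. So every operator of $\phi$ has the identity relation. Hence $\phi$ agrees with $\alpha$ both in $M$ and in $M|_\phi$. \qed
\end{proof}

Prefixing an $L$ operator can destroy success. This is shown in \cite[Theorem 5.3]{SS} with four agents. By Example \ref{ex} we can do it with two, using the model of \cite[Fig.~2]{SS} with the agents exchanged.

\begin{proposition}\label{prefix}
The formula $K_1K_2L_1p$ is successful, but $L_2K_1K_2L_1p$ is not.
\end{proposition}
\begin{proof}
The first claim is in Example \ref{ex}. For the second, let $R_1$ have the classes $\{w_1\}$, $\{w_2,w_3\}$, $\{w_4\}$, let $R_2$ have the classes $\{w_1,w_2\}$, $\{w_3,w_4\}$, and let $V(p)=\{w_1,w_3\}$. Applying $L_1$, $K_2$, $K_1$, $L_2$ to $p$ in turn gives the truth sets
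\[ \{w_1,w_2,w_3\},\quad \{w_1,w_2\},\quad \{w_1\},\quad \{w_1,w_2\}. \]
In the sub-model on $\{w_1,w_2\}$, the formula $L_1p$ holds only at $w_1$. Hence $K_2L_1p$ holds nowhere, and neither does the announced formula. \qed
\end{proof}

\section{Discussion for the General Case and Conclusion}
For a simple single term formula with contingent $\alpha$ there are only two possibilities. Either every witness satisfies the announced formula and so survives, or there is a three-world model in which the announcement deletes the only world satisfying $\alpha$.

For compound formulas we have proved sufficient conditions only. They are not exhaustive, since the formula $L_2K_1K_2L_1p$ of Proposition \ref{prefix} falls under neither Proposition \ref{pos} nor Proposition \ref{neg}. A full characterization of this case was left open in \cite{SS} and is not given here. We have also not treated the conjunctions considered in \cite[Section 4]{SS}.

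\begin{thebibliography}{8}

\bibitem{lies}
T.~{\AA}gotnes, H.~van Ditmarsch, and Y.~Wang.
\newblock True lies.
\newblock {\em Synthese}, 195:4581--4615, 2018.

\bibitem{ANB}
H.~Andr\'{e}ka, I.~N\'{e}meti, and J.~van Benthem.
\newblock Modal languages and bounded fragments of predicate logic.
\newblock {\em Journal of Philosophical Logic}, 27:217--274, 1998.

\bibitem{holliday}
W.~H. Holliday and T.~F. Icard, III.
\newblock Moorean phenomena in epistemic logic.
\newblock In {\em Advances in Modal Logic}, volume~8, pages 178--199. College Publications, 2010.

\bibitem{plaza}
J.~Plaza.
\newblock Logics of public communications.
\newblock {\em Synthese}, 158:165--179, 2007.

\bibitem{SS}
S.~Saraf and S.~Sourabh.
\newblock Characterizing successful formulas: the multi-agent case.
\newblock arXiv:1209.0935, 2012.

\bibitem{secret}
H.~van Ditmarsch and B.~Kooi.
\newblock The secret of my success.
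\newblock {\em Synthese}, 151:201--232, 2006.

\bibitem{DEL}
H.~van Ditmarsch, W.~van~der Hoek, and B.~Kooi.
\newblock {\em Dynamic Epistemic Logic}.
\newblock Springer, 2008.

\bibitem{yamada}
E.~Yamada.
\newblock Properties of public announcements as operators: commutativity, monotonicity, idempotence, fixed points, and stabilization.
\newblock arXiv:2611.11911, 2026.

\end{thebibliography}
\end{document}
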